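\documentclass[leqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\T}{\mathbf T}
\newcommand{\RR}{\mathbb R}
\newcommand{\uno}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A monotone convergence proof for shifted power methods\\ for $\ell^p$-eigenpairs of nonnegative tensors with $p>d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Cipolla, Redivo-Zaglia and Tudisco for two shifted power methods. The theorem concerns a nonnegative, possibly reducible, square tensor with $d$ modes, an exponent $p>d$, any nonnegative shift and any positive starting vector. It needs the tensor map to have no vanishing iterate at the vector of all ones, a necessary condition that we make explicit. We show that, once their zero pattern has settled, the iterates of either method can be rescaled into a bounded, entrywise nondecreasing sequence. This gives at once the existence of the Perron $\ell^p$-eigenvector and the convergence of both methods, with no projective metric and no fixed point theorem. Under the same assumptions, we deduce that the convergence is linear and that the limiting eigenvalue is the $\ell^p$-spectral radius, whether or not the tensor is symmetric.

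\vspace{.5em}
\noindent{\bf AMS} 15A69, 15A18, 47H07, 65F15
\end{abstract}

\section{Introduction}
A square tensor with $d$ modes defines a homogeneous polynomial map of degree $d-1$. Its $\ell^p$-eigenvectors \cite{lim} are the unit vectors that this map sends to a multiple of their signed entrywise $(p-1)$-th power. They are usually computed by a power method, often with a shift; see \cite{kolda} for $p=2$ and \cite{liu} for $p=d$. For nonnegative tensors and $p>d$, the Perron--Frobenius theory of Gautier, Tudisco and Hein \cite{gth1,gth2} shows that the unshifted method converges with no irreducibility assumption, provided that no entry of the map is identically zero.

Cipolla, Redivo-Zaglia and Tudisco \cite{crt} introduced two shifted methods for $p>d$ and allowed such zero entries. Their main result \cite[Thm.~2]{crt} says that there is exactly one $\ell^p$-eigenvector in a cone determined by the pattern of the tensor, and that both methods converge to it. Their proof shows that each iteration map strictly decreases Hilbert's projective distance, applies a fixed point theorem to each map, and then identifies the two fixed points. That route also needs a compactness step: strict decrease of distances in a complete space does not guarantee a fixed point, and Edelstein's theorem \cite{edelstein} asks for an orbit with a cluster point. Another route is to make the iteration homogeneous of degree one, as Friedland, Gaubert and Han \cite{fgh} do for related eigenproblems. One can then quote an existence theorem \cite{gg} and a convergence theorem \cite{nussbaum,lins} from nonlinear Perron--Frobenius theory.

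In this note we prove the whole theorem from the fact that a bounded monotone sequence of real numbers converges. The observation behind the proof is that, after a suitable rescaling, a step of either method replaces a vector $\w$ by a weighted mean of $\w$ and $F(\w)$, where $F$ is the unshifted, unnormalized power map. The initial scale is free, and since $p>d$ we can choose it so that $\w\le F(\w)$. From then on the rescaled iterates can only increase.

The remaining ingredients are classical. Monotone iteration from a vector with $\w\le F(\w)$, and the uniqueness argument that we use, come from Krasnosel'ski\u{\i}'s theory of concave operators \cite{kras}. Averaged iterations go back to Mann \cite{mann}, and their monotonicity for order-preserving maps is used, for example, by Bin Dehaish and Khamsi \cite{bk}. The weight in our mean is a power of the norm, like the homogenizing factor in \cite{fgh}. Our contribution is the reduction of the two normalized shifted methods to such a monotone iteration, which we have not found in the literature. The proofs use none of the results cited above.

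Section \ref{sec:eig} fixes the notation. Section \ref{sec:PM} recalls the two methods, proves the theorem, and derives two consequences that were left for future work in \cite{crt}.

\section{Tensor $\ell^p$-eigenvalues and eigenvectors}\label{sec:eig}
Inequalities, absolute values and powers of vectors are taken entry by entry. We write $\uno$ for the vector of all ones, $\circ$ for the entrywise product, and $\supp\x=\{i:x_i\neq0\}$. A real tensor $\T=(t_{i_1,\dots,i_d})$ with $d$ modes of dimension $n$ defines the map $T:\RR^n\to\RR^n$,
\[
T(\x)_i=\sum_{i_2,\dots,i_d}t_{i,i_2,\dots,i_d}\,x_{i_2}\cdots x_{i_d}.
\]
We write $\T\ge0$ if all entries of $\T$ are nonnegative. For $1<p<\infty$, let $\Phi_p(\x)=\sign(\x)\circ|\x|^{p-1}$. The inverse of $\Phi_p$ is $\Phi_q$, where $q=p/(p-1)$.

\begin{definition}
A pair $(\lambda,\x)\in\RR\times\RR^n$ is an $\ell^p$-eigenpair of $\T$ if
\[
T(\x)=\lambda\,\Phi_p(\x),\qquad \|\x\|_p=1 .
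\]
The $\ell^p$-spectral radius $r_p(\T)$ is the supremum of $|\lambda|$ over all such pairs.
\end{definition}

\section{Shifted power methods for $\ell^p$-eigenvalues}\label{sec:PM}
The two algorithms of \cite{crt} take a shift $\sigma\ge0$ and a vector $\x_0>0$. At step $k=0,1,2,\dots$ they compute $\z=T(\x_k)$ and
\begin{align*}
&\text{Algorithm 1:}&\y&=\Phi_q(\z)+\sigma\sign(\z)\circ\x_k,\\
&\text{Algorithm 2:}&\y&=\Phi_q\big(\z+\sigma\sign(\z)\circ\Phi_p(\x_k)\big).
\end{align*}
Both then set $\x_{k+1}=\y/\|\y\|_p$ and $\lambda_{k+1}=\x_{k+1}^TT(\x_{k+1})$. We omit the stopping test and study the infinite sequences.

\subsection{Convergence analysis}
We first restate \cite[Def.~3]{crt} in terms of supports.

\begin{definition}\label{def:cone}
For $\T\ge0$ and $k\ge0$, let $S_k=\supp T^k(\uno)$, where $T^k$ is the $k$-th iterate of $T$. Let $k_0\ge1$ be the first index from which the sequence $(S_k)$ is constant, and put
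\[
S=S_{k_0},\qquad C_+(\T)=\{\x\ge0:\supp\x=S\}.
\]
\end{definition}

\begin{lemma}\label{lem:supp}
Let $\T\ge0$. Then $k_0$ is finite and $T$ maps $C_+(\T)$ into itself. If $C_+(\T)\ne\{\mathbf 0\}$, both algorithms are well defined and $\supp\x_k=S_k$ for all $k$.
\end{lemma}
\begin{proof}
For $\x\ge0$, we have $T(\x)_i>0$ exactly when $t_{i,i_2,\dots,i_d}>0$ for some $i_2,\dots,i_d\in\supp\x$. So $\supp T(\x)$ depends only on $\supp\x$, and does so monotonically. As $S_0\supseteq S_1$, the finite sets $S_k$ decrease, and hence stabilize. Also, $T$ sends nonnegative vectors with support $S_k$ to nonnegative vectors with support $S_{k+1}$, so it preserves $C_+(\T)$. Finally, in both algorithms $\x_k\ge0$ gives $\y\ge0$ and $\supp\y=\supp\z$. The last claim follows by induction, since no $S_k$ is empty.
\end{proof}

\begin{remark}
The condition $C_+(\T)\neq\{\mathbf 0\}$ says that $T^k(\uno)\ne\mathbf 0$ for all $k$. It is tacit in \cite[Thm.~2]{crt} and cannot be dropped. When it fails, as it does for a nonnegative nilpotent matrix, $C_+(\T)$ contains no unit vector and both algorithms reach $\y=\mathbf 0$.
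\end{remark}

We can now prove \cite[Thm.~2]{crt}.

\begin{theorem}\label{thm:main}
Let $\T\ge0$, $C_+(\T)\ne\{\mathbf 0\}$ and $p>d$. Then $\T$ has exactly one $\ell^p$-eigenvector $\bu$ in $C_+(\T)$, called its Perron $\ell^p$-eigenvector, and the corresponding eigenvalue $\lambda$ is positive. For every $\sigma\ge0$ and every $\x_0>0$, the sequences generated by Algorithm 1 or by Algorithm 2 satisfy
\begin{enumerate}
\item $\x_k\in C_+(\T)$ for all $k\ge k_0$;
\item $\x_k\to\bu$;
\item $\lambda_k\to\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Point 1 is in Lemma \ref{lem:supp}. For $\x\ge0$, put
\[
F(\x)=T(\x)^{1/(p-1)},\qquad \theta=\frac{d-1}{p-1}<1 .
\]
The map $F$ is continuous, preserves order, maps $C_+(\T)$ into itself, and satisfies $F(c\x)=c^\theta F(\x)$ for $c>0$. For a unit vector $\bu\in C_+(\T)$ and $c>0$, it follows that
\begin{equation}\label{eq:fix}
T(\bu)=c^{\,p-d}\,\Phi_p(\bu)\iff F(c\bu)=c\bu .
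\end{equation}
An eigenvector $\bu\in C_+(\T)$ has a positive eigenvalue, because $T(\bu)\in C_+(\T)$. So the eigenvectors in $C_+(\T)$ are exactly the normalized fixed points of $F$ in $C_+(\T)$.

\smallskip
\emph{Uniqueness.} Let $\w\in C_+(\T)$ be a fixed point of $F$. Let $\bv\neq\mathbf 0$ be supported in $S$ and satisfy $0\le\bv\le F(\bv)$. With $c=\max_{i\in S}v_i/w_i$, we have
\begin{equation}\label{eq:comp}
\bv\le F(\bv)\le F(c\w)=c^\theta\w .
\end{equation}
Hence $c\le c^\theta$, so $c\le1$ and $\bv\le\w$. Applying this to two fixed points in $C_+(\T)$, in both orders, shows that they coincide.

\smallskip
\emph{Rescaling.} For $k\ge k_0$ the vectors $\x_k$ and $\z$ have the same support, so the factor $\sign(\z)$ has no effect. Both algorithms then read
\[
\y^s=F(\x_k)^s+\sigma\,\x_k^s ,
\]
with $s=1$ in Algorithm 1 and $s=p-1$ in Algorithm 2. Take $\varepsilon>0$ so small that $\varepsilon^{1-\theta}\x_{k_0}\le F(\x_{k_0})$. Then $\w_{k_0}=\varepsilon\x_{k_0}$ satisfies $\w_{k_0}\le F(\w_{k_0})$. For $k\ge k_0$, define $\w_{k+1}\ge0$ by
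\begin{equation}\label{eq:mean}
\w_{k+1}^s=\frac{\tau_k\,F(\w_k)^s+\sigma\,\w_k^s}{\tau_k+\sigma},
\qquad \tau_k=\|\w_k\|_p^{s(1-\theta)} .
\end{equation}
If $\w_k=c\x_k$ with $c>0$, then $\tau_k=c^{s(1-\theta)}$ and the numerator in \eqref{eq:mean} equals $c^s\y^s$. By induction, each $\w_k$ is a positive multiple of $\x_k$, that is, $\x_k=\w_k/\|\w_k\|_p$.

\smallskip
\emph{Existence and convergence.} By \eqref{eq:mean}, each entry of $\w_{k+1}$ lies between the corresponding entries of $\w_k$ and $F(\w_k)$. Thus $\w_k\le F(\w_k)$ implies
\[
\w_k\le\w_{k+1}\le F(\w_k)\le F(\w_{k+1}),
\]
and by induction this chain holds for all $k\ge k_0$. Since $\x_k\le\uno$, we also have $\w_k\le F(\w_k)\le\|\w_k\|_p^\theta F(\uno)$, whence $\|\w_k\|_p^{1-\theta}\le\|F(\uno)\|_p$. The sequence $(\w_k)$ is therefore nondecreasing and bounded, so it has a limit $\w$, which lies in $C_+(\T)$. As $\lim\tau_k>0$, letting $k\to\infty$ in \eqref{eq:mean} gives $F(\w)=\w$. By \eqref{eq:fix}, $\bu=\w/\|\w\|_p$ is an $\ell^p$-eigenvector with eigenvalue $\lambda=\|\w\|_p^{p-d}$. Finally, $\x_k\to\bu$ and $\lambda_k\to\bu^TT(\bu)=\lambda\|\bu\|_p^p=\lambda$.
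\end{proof}

\subsection{Maximality and rate of convergence}
For $\sigma=0$ and $T(\uno)>0$, it is known that $\lambda=r_p(\T)$ and that the convergence is linear \cite{gth1,gth2}. In the setting of Theorem \ref{thm:main}, the equality $\lambda=r_p(\T)$ is stated in \cite[Cor.~1]{crt} for symmetric tensors. The authors conjecture after that corollary that both properties extend to shifted sequences and to tensors with zero entries in $T(\uno)$. Both extensions follow quickly from the proof above, whose notation we keep.

\begin{corol}\label{cor:max}
Under the assumptions of Theorem \ref{thm:main}, $\lambda=r_p(\T)$.
\end{corol}
\begin{proof}
Let $(\mu,\x)$ be an $\ell^p$-eigenpair with $\mu\ne0$. Then $|\mu|\,|\x|^{p-1}=|T(\x)|\le T(|\x|)$, so the vector $\bv=|\mu|^{1/(p-d)}|\x|$ satisfies $\bv\le F(\bv)$. If $\supp\bv\subseteq S_k$, then $\supp\bv\subseteq\supp T(\bv)\subseteq S_{k+1}$. Hence $\bv$ is supported in $S$, and the comparison \eqref{eq:comp} gives $\bv\le\w$. Therefore $|\mu|=\|\bv\|_p^{p-d}\le\|\w\|_p^{p-d}=\lambda$.
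\end{proof}

\begin{corol}\label{cor:rate}
Under the assumptions of Theorem \ref{thm:main}, for every $\sigma\ge0$ and $\x_0>0$,
\[
\limsup_{k\to\infty}\|\x_k-\bu\|_p^{1/k}\le\frac{\theta\tau+\sigma}{\tau+\sigma}<1,
\]
where $\theta=(d-1)/(p-1)$, and $\tau=\lambda^{1/(p-1)}$ for Algorithm 1, $\tau=\lambda$ for Algorithm 2.
\end{corol}
\begin{proof}
For $k\ge k_0$, let $\delta_k\ge0$ be the least number with $e^{-\delta_k}\w\le\w_k$. Then $F(\w_k)\ge e^{-\theta\delta_k}\w$. By \eqref{eq:mean} and the convexity of the exponential,
\[
\w_{k+1}^s\ge\frac{\tau_k e^{-s\theta\delta_k}+\sigma e^{-s\delta_k}}{\tau_k+\sigma}\,\w^s\ge e^{-s\rho_k\delta_k}\,\w^s,
\qquad \rho_k=\frac{\theta\tau_k+\sigma}{\tau_k+\sigma}.
\]
Thus $\delta_{k+1}\le\rho_k\delta_k$, and $\tau_k\to\lambda^{s/(p-1)}=\tau$. Since $e^{-\delta_k}\w\le\w_k\le\w$, we also have
\[
\|\x_k-\bu\|_p\le\frac{2\|\w_k-\w\|_p}{\|\w\|_p}\le2(1-e^{-\delta_k})\le2\delta_k ,
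\]
and the claim follows.
\end{proof}

For $\sigma=0$ the bound is $\theta$, in agreement with \cite{gth1,gth2}. It is only an upper bound, and it grows with $\sigma$, so it does not account for the speed-up that a shift produces in some of the experiments in \cite{crt}.

\section{Conclusions}
For a nonnegative tensor with $C_+(\T)\ne\{\mathbf 0\}$ and $p>d$, both shifted power methods are normalizations of the averaged iteration \eqref{eq:mean} from step $k_0$ on. Started at a small enough scale, that iteration increases to the only fixed point of $F$ in $C_+(\T)$. This proves the convergence theorem of \cite{crt}, and with a few more lines it gives the maximality of the limiting eigenvalue and a linear rate. The argument relies on $\theta<1$ and says nothing about the case $p=d$.

\begin{thebibliography}{99}

\bibitem{bk}
B.~A. Bin Dehaish and M.~A. Khamsi.
\newblock Mann iteration process for monotone nonexpansive mappings.
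\newblock {\em Fixed Point Theory Appl.}, 2015:177, 2015.

\bibitem{crt}
S.~Cipolla, M.~Redivo-Zaglia, and F.~Tudisco.
\newblock Shifted and extrapolated power methods for tensor $\ell^p$-eigenpairs.
\newblock {\em Electron. Trans. Numer. Anal.}, 53:1--27, 2020.
\newblock Numbering and comments refer to arXiv:1909.11964.

\bibitem{edelstein}
M.~Edelstein.
\newblock On fixed and periodic points under contractive mappings.
\newblock {\em J. London Math. Soc.}, 37:74--79, 1962.

\bibitem{fgh}
S.~Friedland, S.~Gaubert, and L.~Han.
\newblock Perron--Frobenius theorem for nonnegative multilinear forms and extensions.
\newblock {\em Linear Algebra Appl.}, 438:738--749, 2013.

\bibitem{gg}
S.~Gaubert and J.~Gunawardena.
\newblock The Perron--Frobenius theorem for homogeneous, monotone functions.
\newblock {\em Trans. Amer. Math. Soc.}, 356:4931--4950, 2004.

\bibitem{gth1}
A.~Gautier, F.~Tudisco, and M.~Hein.
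\newblock The Perron--Frobenius theorem for multi-homogeneous mappings.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 40:1179--1205, 2019.

\bibitem{gth2}
A.~Gautier, F.~Tudisco, and M.~Hein.
\newblock A unifying Perron--Frobenius theorem for nonnegative tensors via multi-homogeneous maps.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 40:1206--1231, 2019.

\bibitem{kolda}
T.~G. Kolda and J.~R. Mayo.
\newblock Shifted power method for computing tensor eigenpairs.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 32:1095--1124, 2011.

\bibitem{kras}
M.~A. Krasnosel'ski\u{\i}.
\newblock {\em Positive Solutions of Operator Equations}.
\newblock Noordhoff, Groningen, 1964.

\bibitem{lim}
L.-H. Lim.
\newblock Singular values and eigenvalues of tensors: a variational approach.
\newblock In {\em 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing}, pages 129--132, 2005.

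\bibitem{lins}
B.~Lins.
\newblock Convergence of iterates in nonlinear Perron--Frobenius theory.
\newblock arXiv:2207.14098, 2022.

\bibitem{liu}
Y.~Liu, G.~Zhou, and N.~F. Ibrahim.
\newblock An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor.
\newblock {\em J. Comput. Appl. Math.}, 235:286--292, 2010.

\bibitem{mann}
W.~R. Mann.
\newblock Mean value methods in iteration.
\newblock {\em Proc. Amer. Math. Soc.}, 4:506--510, 1953.

\bibitem{nussbaum}
R.~D. Nussbaum.
\newblock Hilbert's projective metric and iterated nonlinear maps.
\newblock {\em Mem. Amer. Math. Soc.}, 75(391), 1988.

\end{thebibliography}
\end{document}
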